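# Economic lot-sizing with piecewise linear production costs and quadratic inventory costs: a quasi-polynomial algorithm and matching conditional lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-item lot-sizing over $T$ periods, with lower semicontinuous piecewise linear production costs and a fixed number $m$ of stationary breakpoints, is polynomially solvable when inventory costs are concave. We study convex inventory costs. If they are piecewise quadratic, we solve the problem exactly in time $T^{O(\min\{m\log T,\ 1+\log\Delta\})}$ times a polynomial in the input length, where $\Delta$ is the largest breakpoint divided by the greatest common divisor of the breakpoints. Already for two breakpoints and purely quadratic inventory costs, there is no polynomial algorithm unless FPT = W[1]. Under the $K\times K$ Clique hypothesis, both exponents $m\log T$ (for $m\ge2$) and $\log\Delta$ are optimal up to an absolute constant factor. For integer quantities and general convex inventory costs, the case $m=\Delta=2$ is NP-hard if the costs are given by circuits, and needs exponentially many evaluations if they are given by oracles.

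*Keywords:* Economic lot-sizing; Dynamic programming; Convex inventory costs; Computational complexity

## 1. Introduction

An item has nonnegative integer demands $d_1,\dots,d_T$, with $T\ge2$ and total $D$. A plan chooses production quantities $X_j$ and end-of-period inventories $I_j$, where negative inventory is backlog. The problem is

$$\text{minimize}\quad \sum_{j=1}^T\big[P_j(X_j)+H_j(I_j)\big]$$

$$\text{subject to}\quad I_j=I_{j-1}+X_j-d_j,\quad X_j\ge0\quad(j=1,\dots,T),\qquad I_0=I_T=0 .$$

Quantities are either all real or all integer. Our statements cover both versions unless we say otherwise.

The production costs share $m\ge1$ integer breakpoints $0<B_1<\dots<B_m$. Put $B_0=0$ and $B_{m+1}=\infty$. Then $P_j(0)=0$ and

$$P_j(X)=s_{j,\ell}+p_{j,\ell}X\qquad\text{for } B_{\ell-1}<X<B_\ell .$$

We assume that $P_j$ is lower semicontinuous, that is, its value at each of $B_0,\dots,B_m$ is at most its one-sided limits. A capacity is modelled by a prohibitive cost above a breakpoint. Let

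$$g=\gcd(B_1,\dots,B_m),\qquad \Delta=B_m/g .$$

All data are rational, $L$ is the input length, and logarithms have base 2.

Each $H_j:\mathbb R\to\mathbb R$ is convex. If the $H_j$ are also piecewise quadratic, with their pieces listed in the input, we call the problem **ELS-PLQ**. Quadratic inventory costs go back to Holt, Modigliani and Simon (1955). Convex costs also arise whenever a plan is fixed before random demand is observed, as in the static uncertainty strategy of Bookbinder and Tan (1988). The expectation of a linear holding and backlogging cost is convex in the planned inventory. It is piecewise quadratic if cumulative demand has a piecewise constant density.

For holding and backlogging costs that are each concave, Koca, Yaman and Aktürk (2014) solved the problem in $O(T^{2m+3})$ time, and Ou (2017) reduced this to $O(T^{m+2}\log T)$. We ask whether a fixed number of breakpoints still makes the problem tractable when inventory costs are convex. Our first result is an algorithm.

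**Theorem 1.** *ELS-PLQ can be solved exactly in time $T^{O(m\log T)}\,\mathrm{poly}(L)$, and also in time $T^{O(1+\log\Delta)}\,\mathrm{poly}(L)$.*

So ELS-PLQ is polynomial for bounded $\Delta$. This includes a fixed set of production centers whose capacities are small multiples of a common unit, however large that unit is. For fixed $m$, ELS-PLQ is not NP-hard unless all of NP can be solved in quasi-polynomial time.

One might expect the factor $\log T$ in the exponent to be removable. Our second result says that it is not, under assumptions about Multicolored Clique. In that problem the vertices of a graph are partitioned into classes, and one seeks a clique with a vertex in every class. It is W[1]-complete when parameterized by the number of classes (Fellows, Hermelin, Rosamond and Vialette, 2009). By the *$K\times K$ Clique hypothesis* we mean the assumption that, for some $\varepsilon>0$, the case of $K$ classes with $K$ vertices each cannot be solved in $O(K^{\varepsilon K})$ time.

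**Theorem 2.** *Restrict ELS-PLQ to instances with $H_j(I)=h_jI^2$ in which every period has one setup cost and one unit cost, and every period except the last has a capacity from $\{B_1,\dots,B_m\}$.*

*(a) The case $m=2$ has no polynomial algorithm unless FPT = W[1].*

*(b) Under the $K\times K$ Clique hypothesis there is a constant $\delta>0$ with the following properties. For no fixed $m\ge2$ is there an algorithm with running time $T^{\delta m\log T}\mathrm{poly}(L)$. For $m=2$ there is none with running time $T^{\delta\log\Delta}\mathrm{poly}(L)$.*

Under that hypothesis, the complexity of ELS-PLQ for fixed $m\ge2$ is therefore $T^{\Theta(m\log T)}$, up to factors polynomial in $L$. Two breakpoints are the threshold, since $m=1$ gives $\Delta=1$.

Our third result shows that convexity alone is not enough for Theorem 1.

**Theorem 3.** *Let quantities be integer, $m=2$ and $B_2=2B_1$. If the convex functions $H_j$ are given by Boolean circuits that evaluate them at integers, the problem is NP-hard. If they are given by evaluation oracles, finding an optimal plan requires $\Omega(2^{T/3})$ evaluations in the worst case.*

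A small example shows why the classical arguments fail. Let $T=2$, $(d_1,d_2)=(0,10)$ and $H_j(I)=I^2$. Both periods have capacity 8, with $P_1(X)=1+X$ and $P_2(X)=1+7X$ for $0<X\le8$. The extreme plans $(2,8)$ and $(8,2)$ cost 64 and 88, while $(3,7)$ costs 63. The optimal inventory level is determined by marginal costs, and not by demands and breakpoints alone.

Section 2 reviews related work. Sections 3, 4 and 5 prove Theorems 1, 2 and 3, respectively. Section 6 concludes.

## 2. Literature review

Since Wagner and Whitin (1958), most exact lot-sizing algorithms have split a plan at periods of zero inventory. With concave costs, each resulting interval needs at most one production quantity that is not a breakpoint (Florian and Klein, 1971; Swoveland, 1975). Arbitrary capacities make the problem NP-hard (Florian, Lenstra and Rinnooy Kan, 1980).

The algorithms of Koca et al. (2014) and Ou (2017) rest on this structure, as do their recent successors. Papadopoulos (2024) gives an $O(T^{m+2})$ algorithm for Ou's model. Papadopoulos (2026) obtains almost the same bound for piecewise concave costs with a fixed number of inventory breakpoints. Mehiri, Absi and Suzanne (2026) replace the bound on $m$ by a bound on the additive dimension of the capacities. None of these methods applies to strictly convex inventory costs.

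Veinott (1964) treats convex inventory costs together with convex production costs, which excludes setups. Vargas (2009) treats setups under random demand, without capacities. Shaw and Wagelmans (1998) allow piecewise linear production costs and general holding costs, in pseudo-polynomial time. For ELS-PLQ with $m\ge2$ we know of no earlier exact algorithm that is better than pseudo-polynomial or exponential.

Our methods draw on parametric shortest paths. Gusfield (1980) proved that $n^{O(\log n)}$ paths suffice for all parameter values in an $n$-vertex graph. Nikolova, Kelner, Brand and Mitzenmacher (2006) used this bound for nonlinear path objectives, and Gajjar and Radhakrishnan (2019) extended it to polynomial arc costs. Lemma 3 below is their halving argument. Lemma 2 is a proximity result in the spirit of Eisenbrand and Weismantel (2020).

Graphs that need $n^{\Omega(\log n)}$ paths were constructed by Carstensen (1983), Mulmuley and Shah (2001), and Gajjar and Radhakrishnan (2019). Section 4.3 borrows their recursion of mirrored copies joined by links, including the convex link costs of the last paper. We arrange for the cost to be an exact square. This lets us encode cliques, nest the construction inside itself to gain the factor $m$, and realize it with a single inventory level.

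Heeger and Hermelin (2024) proved W[1]-hardness of a related scheduling problem, parameterized by the number of distinct processing times. There the number of sizes grows with the clique, whereas in Theorem 2(a) it equals two. The $K\times K$ Clique problem is due to Lokshtanov, Marx and Saurabh (2018), who derived its hardness from the Exponential Time Hypothesis. A refutation of the latter has been announced (OpenAI, 2026), so we assume the hardness of $K\times K$ Clique directly. Our reductions themselves are unconditional.

## 3. An exact algorithm

### 3.1. Blocks and covers

Write $d_{a,b}=d_a+\dots+d_b$, with $d_{a,b}=0$ if $a>b$. Let $\Sigma$ be the set of sums of at most $T$ breakpoints, with repetition allowed. Then

$$|\Sigma|\le\min\{(T+1)^m,\ T\Delta+1\}.$$

Period $j$ is *fractional* if $X_j\notin\{B_0,\dots,B_m\}$. We split a plan at its fractional periods.

A *block* is a tuple $(i,j,w,\ell,\ell')$ with $1\le i<j\le T$ and $w\in\Sigma$. It describes consecutive fractional periods $i$ and $j$ whose quantities lie in pieces $\ell$ and $\ell'$, with $w$ units produced strictly between them. A *pattern* of the block is a vector $z=(z_i,\dots,z_{j-1})$ with $z_i=0$, $z_{j-1}=w$ and $z_t-z_{t-1}\in\{B_0,\dots,B_m\}$. Blocks without patterns are discarded. Define

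$$C(z,x)=(p_{i,\ell}-p_{j,\ell'})x+\sum_{t=i+1}^{j-1}P_t(z_t-z_{t-1})+\sum_{t=i}^{j-1}H_t(x+z_t-d_{i+1,t}).$$

For fixed $I_{i-1}$ and $I_j$, this is the cost of periods $i,\dots,j$ with $I_i=x$, up to a constant. It is convex in $x$.

Let $x(z)$ be the smallest minimizer of $C(z,\cdot)$ in $[-D,D]$, taken over the integers in the integer version. Let $x^\circ$ be the same quantity for the zero vector, which need not be a pattern. Since $0\le z_t\le TB_m$, the slope of $C(z,\cdot)$ at $x$ lies between the slopes of $C(0,\cdot)$ at $x$ and at $x+TB_m$. Here slope means right derivative or forward difference, according to the version. Hence every pattern satisfies

$$x(z)\in\mathcal J:=[x^\circ-TB_m,\ x^\circ].$$

A *cover* of the block is a set of patterns that contains a minimizer of $C(\cdot,x)$ for every $x\in\mathcal J$.

Suppose that a cover is given for every block. Put $S_0=S_T=\{0\}$. For $0<t<T$, let $S_t$ consist of

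- the numbers $w-d_{1,t}$ and $d_{t+1,T}-w$ for $w\in\Sigma$, and
- the numbers $x(z)+z_t-d_{i+1,t}$, for every block with $i\le t<j$ and every $z$ in its cover.

**Lemma 1.** *Some optimal plan has $I_t\in S_t$ for all $t$.*

*Proof.* Optimal plans exist by compactness and lower semicontinuity. Take one with the fewest fractional periods. Inventories before the first fractional period have the form $w-d_{1,t}$. From the last fractional period onward they have the form $d_{t+1,T}-w$.

Consider consecutive fractional periods $i<j$, with pattern $z$. Move $I_i$ toward $x(z)$ by changing $X_i$ and $X_j$ in opposite directions. By convexity and lower semicontinuity, the cost does not increase while both quantities stay in the closures of their pieces. Neither can reach an endpoint of its piece, as this would give an optimal plan with fewer fractional periods. So we reach $I_i=x(z)\in\mathcal J$.

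Now replace $z$ by a member $z'$ of the cover that is optimal at $x(z)$, and move $I_i$ to $x(z')$ in the same way. These operations change only the inventories $I_i,\dots,I_{j-1}$. They keep every fractional period inside its piece, so we can treat the blocks one after another. ∎

### 3.2. Proximity of optimal patterns

**Lemma 2.** *Let $|x-x'|\le g$ and let $z$ minimize $C(\cdot,x)$. Then some minimizer $z'$ of $C(\cdot,x')$ satisfies $|z'_t-z_t|\le g\Delta^2$ for all $t$.*

*Proof.* Choose a minimizer $z'$ with $\sum_t|z'_t-z_t|$ smallest. The integers $e_t=(z'_t-z_t)/g$ start and end at zero, and change by at most $\Delta$ per period. Suppose $e_\tau>\Delta^2$. The case $e_\tau<-\Delta^2$ is symmetric.

For $l=1,\dots,\Delta$, let $a_l$ be the last period $t\le\tau$ with $e_{t-1}\le l\Delta$, and let $b_l$ be the first period $t>\tau$ with $e_t\le l\Delta$. Then

$$a_1<\dots<a_\Delta\le\tau<b_\Delta<\dots<b_1,\qquad e_t>l\Delta\ \text{ for } a_l\le t<b_l .$$

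The sequence $e$ rises at each $a_l$ and falls at each $b_l$.

Any two lists of $\Delta$ integers from $\{1,\dots,\Delta\}$ have nonempty sublists with equal sums. Indeed, match each of the $\Delta+1$ prefix sums of the list with smaller total to the least prefix sum of the other list that is at least as large. The differences lie in $\{0,\dots,\Delta-1\}$, so two of them coincide, and subtracting gives the sublists.

Thus we can choose some periods $a_l$ and some periods $b_l$ whose increments of $e$ add up to zero. Let $u_t$ be the sum of the chosen increments up to period $t$. Then $u_\tau>0$. If $t$ lies in exactly $l$ of the nested intervals $[a_1,b_1),[a_2,b_2),\dots$, then $0\le u_t\le l\Delta$. Hence $u_t\le e_t-1$ whenever $u_t\ne0$.

Exchange the production quantities of $z$ and $z'$ in the chosen periods. This gives patterns $z+gu$ and $z'-gu$ with the same combined production cost. If $u_t\ne0$, then $(x'+z'_t)-(x+z_t)\ge g(e_t-1)\ge gu_t$. Convexity of $H_t$ therefore gives

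$$C(z+gu,x)+C(z'-gu,x')\le C(z,x)+C(z',x').$$

So $z'-gu$ is optimal at $x'$ and closer to $z$, a contradiction. ∎

### 3.3. Computing covers

**Lemma 3.** *Consider a layered graph with at most $T$ layers and at most $\omega$ nodes per layer. Let its arc costs be rational polynomials in $x$ of degree at most two. For two given nodes joined by a path, some set of at most $(4\omega)^{\lceil\log T\rceil}$ paths contains a shortest path for every real $x$. It can be computed in time polynomial in this bound and the input length.*

*Proof.* Split the graph at a middle layer. Suppose that $c$ paths suffice between any two end nodes of either half. The lower envelope of $c$ quadratics has at most $2c-1$ pieces (Sharir and Agarwal, 1995). For a fixed middle node, the two envelopes therefore divide the line into fewer than $4c$ intervals. On each interval one concatenation is shortest among the paths through that node. Thus $4\omega c$ paths suffice.

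Start with $c=1$ for single arcs, and apply this step to all pairs of end nodes at each of the $\lceil\log T\rceil$ levels. Computing envelopes requires only comparisons between roots of rational quadratics, which take polynomial time. ∎

*Proof of Theorem 1.* The patterns of a block are the paths between two nodes of a layered graph with nodes $(t,z_t)$ and width $\omega\le(T+1)^m$. Charge each inventory cost to the entering arc, and omit terms common to all patterns. Cut $\mathcal J$ wherever the argument of some $H_t$, at some node, passes from one piece to the next. There are at most $\omega L$ such points. Applying Lemma 3 on each subinterval yields a cover.

For the second bound, first cut $\mathcal J$ into $T\Delta$ intervals of length $g$. At one point of each interval, find an optimal pattern $z$ by a shortest path computation in a graph of width at most $T\Delta+1$. By Lemma 2, on this interval we may delete all nodes farther than $g\Delta^2$ from $z$. Then proceed as before with $\omega=2\Delta^2+1$.

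There are at most $T^2(m+1)^2|\Sigma|$ blocks. Each $x(z)$ minimizes an explicit convex piecewise quadratic function, so it is rational and computable in polynomial time. Hence the sets $S_t$ can be built in time $\mathrm{poly}(L)\,(4\omega)^{O(\log T)}$, where $\omega$ is $(T+1)^m$ or $2\Delta^2+1$.

Finally, set $F_0(0)=0$ and compute, for $y\in S_t$,

$$F_t(y)=H_t(y)+\min\{F_{t-1}(y')+P_t(y-y'+d_t):\ y'\in S_{t-1},\ y'\le y+d_t\}.$$

By Lemma 1, $F_T(0)$ is the optimal cost, and backtracking gives an optimal plan. Since $(4\omega)^{\log T}=T^{\log(4\omega)}$, both bounds follow. ∎

## 4. Lower bounds for quadratic inventory costs

The idea is that one production quantity encodes an entire clique, and the later periods read and test its digits. Sections 4.1 and 4.2 show that lot-sizing can simulate a simple kind of program. Sections 4.3–4.5 construct the program.

### 4.1. Switching problems

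A *switching problem* has positive integers $a_0,\dots,a_N$, rationals $o_t$ and $c_t$, and convex functions $f_0,\dots,f_N$. We choose an initial position $y_0\in[0,a_0]$, which is an integer in the integer version. In each stage $t=1,\dots,N$ we choose $z_t\in\{0,1\}$ and move to

$$y_t=y_{t-1}+a_tz_t-o_t .$$

The cost is $f_0(y_0)+\sum_{t\ge1}[c_tz_t+f_t(y_t)]$.

**Lemma 4.** *A switching problem can be written as a lot-sizing instance with $T=N+2$ whose breakpoints are the distinct values of the $a_t$. Optimal solutions correspond, with $I_1=y_0$, and optimal costs differ by a known constant. If all $f_t$ are polynomials of degree at most two, the instance has the form stated in Theorem 2.*

*Proof.* The only demand is $D=\sum_ta_t$, in period $T$. Period $t+1$ has capacity $a_t$ and inventory cost $H_{t+1}(I)=f_t(I-o_1-\dots-o_t)$. Put $H_T=0$. Production is free in periods $1$ and $T$. For $1\le t\le N$ put

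$$P_{t+1}(X)=c_t+M(a_t-X)\qquad(0<X\le a_t).$$

Here $M$ exceeds every $|c_t|$ and the sum of the Lipschitz constants of the $H_j$ on $[0,D]$. The setup costs $c_t+Ma_t$ are then positive. Quantities above a capacity receive a constant cost so large that no optimal plan uses them.

Suppose $0<X_{t+1}<a_t$ for some $1\le t\le N$. Raising $X_{t+1}$ to $a_t$ and lowering $X_T$ by the same amount is feasible and strictly cheaper. Hence optimal plans have $X_{t+1}=a_tz_t$ with $z_t\in\{0,1\}$, and on such plans the two objectives agree.

For $j<T$ we have $I_j=X_1+\dots+X_j$. So linear terms of $H_j$ can be moved into the unit costs, and constant terms can be dropped. Adding the same number to all unit costs makes them nonnegative, and changes the objective by a constant. ∎

### 4.2. Programs

A *program* is a sequence of $N$ instructions acting on a real variable $x$ and an integer register $r$. A *run* starts with $r=0$ and a freely chosen $x=x_0$. There are three kinds of instruction.

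- A *step* either adds a specified number $\pm1$ to $r$, at a specified nonnegative cost, or does nothing at no cost.
- A *shift* either adds a specified integer $\pm a$ to $x$ or does nothing. It is free, and $a>0$ is its *size*.
- A *check* requires $r\in A$, for a specified nonempty set $A\subseteq\{0,\dots,R\}$. It costs $\phi_r(x)=x^2+\alpha_rx+\beta_r$.

Here $R\ge1$, and the first instruction must be a check with $A=\{0\}$. Step costs, shift sizes and the coefficients $\alpha_r,\beta_r$ are integers of absolute value at most an integer $\Gamma\ge1$. The program *accepts* if some run has total cost at most zero.

**Lemma 5.** *Suppose that a program, if it accepts at all, accepts with an integer $x_0\in[0,\Gamma]$. Then acceptance reduces to solving an instance of the form in Theorem 2, with $T=O(NR)$ and numbers of $O(\log(2NR\Gamma))$ bits. Its breakpoints are the shift sizes and*

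$$B=6N\Gamma,\qquad B'=96R^3B .$$

*Proof.* We build a switching problem with $a_0=B$ whose position represents $y=x+rB$. A step becomes one stage with $a_t=B$. A shift becomes one stage with $a_t$ equal to its size. For downward moves take $o_t=a_t$.

*Simulating a check.* We want to charge $\Phi(y)=\min_{r\in A}\phi_r(y-rB)$. Each function $\phi_r(y-rB)-y^2$ is affine, with slope at most $3RB$ and intercept at most $3R^2B^2$ in absolute value. Therefore

$$\Phi(y)=y^2+\lambda_0(y)-\sum_{i=1}^{e}|\lambda_i(y)|,\qquad e\le R .$$

Here $\lambda_0$ is the average of the first and last lines of the lower envelope. For $i\ge1$, $\lambda_i$ is half the difference of two consecutive lines, signed so that its slope $\kappa_i$ is positive. All $\lambda_i$ obey the same bounds on slope and intercept. Put $h_i=\kappa_i/B'$, so that $\sum_ih_i\le1/4$.

On entry to the check, charge

$$\Big(1-\sum_ih_i-\frac{e}{4R}\Big)y^2+\lambda_0(y)$$

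by adding this function to the preceding $f_t$. Its leading coefficient is at least $1/2$. Then use a pair of stages for each $i\ge1$, both with $a_t=B'$ and $o_t=B'/2$. The first stage moves from $y$ to $y+\sigma B'/2$, where $\sigma=2z_t-1$, and charges

$$h_i(y+\sigma B'/2)^2-h_iB'^2/4+\sigma\lambda_i(0)=h_iy^2+\sigma\lambda_i(y).$$

The second stage moves by $\pm B'/2$ and charges $1/(4R)$ times the square of the new position.

If every second move undoes the first, the position is restored, and the least total charge over the signs $\sigma$ is $\Phi(y)$. Otherwise call the check *broken*. Let $Y$ be the largest absolute position on entry or after a pair. In a broken check $Y\ge B'/2=48R^3B$, so its total charge is at least

$$\frac{Y^2}{4R}-2R\,(3RBY+3R^2B^2)\ \ge\ 6R^2BY-6R^3B^2\ \ge\ B^2 .$$

*Correctness.* Since $\Phi(x+rB)\le\phi_r(x)$ for $r\in A$, an accepting run with integer $x_0\in[0,\Gamma]$ gives a solution of cost at most zero.

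Conversely, take a solution of cost at most zero. Every $\phi_r$ satisfies $\phi_r(\xi)\ge\xi^2/2-2\Gamma^2$. As $B^2>2N\Gamma^2$, no check is broken. Moreover, if $\hat r\in A$ attains $\Phi(y)$ at a check, then $|y-\hat rB|\le2N\Gamma$. The first check gives $|y_0|\le2N\Gamma$.

Start the program at $x_0=y_0$ and follow the steps and shifts of the solution. At every check $y=x+rB$ and $|x|\le3N\Gamma$. Thus $|r-\hat r|B\le5N\Gamma<B$, so $r=\hat r$. The run passes all checks and accepts.

Lemma 4 now gives the instance. All coefficients have a common denominator polynomial in $N$, $R$ and $\Gamma$, and the bound on their lengths follows. ∎

### 4.3. A decoder

Fix $R\ge1$ and positive integer *weights* $W_1,\dots,W_k$ with $W_{j-1}\ge48RW_j$. We use two operations on a register $r\in\{0,\dots,R\}$, with $x$ fixed throughout. A *probe* with parameter $\theta$ costs $(x-\theta r)^2$. A *link* replaces $r$ by any value in $\{0,\dots,R\}$.

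Let $\mathcal D_0(\theta)$ be one probe with parameter $\theta$. For $j\ge1$, let $\mathcal D_j(\theta)$ be the sequence

$$\underbrace{\mathcal D_{j-1}(2\theta-2W_j),\ \text{link},\ \mathcal D_{j-1}(2W_j)}_{\text{first half}},\quad\underbrace{\mathcal D_{j-1}(2W_j),\ \text{link},\ \mathcal D_{j-1}(2\theta-2W_j)}_{\text{second half}} .$$

The two displayed links have *level* $j$. For either link, let $v$ be the register value on the side facing the middle, and $u$ the value on the other side. The link has *digit* $v-u$ and costs

$$-2\cdot4^{j-1}\big((W_j-\theta)u+W_jv\big)^2. \tag{1}$$

The *decoder* is $\mathcal D_k(0)$, started at $r=0$. Every call $\mathcal D_j(\theta)$ in it with $j\ge1$ satisfies

$$|\theta|\le W_j/(12R). \tag{2}$$

This holds at the top. For $j\ge2$ it passes down one level, because the parameters of the four subcalls are at most $4W_j\le W_{j-1}/(12R)$ in absolute value.

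A run of $\mathcal D_j(\theta)$ is *regular*, with digits $b=(b_1,\dots,b_j)$, if for each $i$ all its links of level $i$ have digit $b_i$. Put $s(b)=\sum_ib_iW_i$. Digits lie in $[-R,R]$, so comparing the first index at which two vectors differ gives

$$|s(b)-s(b')|\ge W_j\qquad\text{for distinct digit vectors of length } j. \tag{3}$$

**Lemma 6.** *For every call $\mathcal D_j(\theta)$ in the decoder and every real $x$, a regular run that starts at $r$ ends at $r$ and costs*

$$4^j\big(x-s(b)-\theta r\big)^2 .$$

*For $j\ge1$, every other run costs at least $4^jW_j^2/16$.*

*Proof.* For $j=0$ every run is regular and the claim is immediate. Let $j\ge1$, and put $c=4^{j-1}$ and $W=W_j$.

Consider one half. Put $\alpha=(2\theta-2W)u$ and $\beta=2Wv$. Its link costs $-\frac c2(\alpha-\beta)^2$. Call the half *good* if its two subcalls are regular with the same digit vector, and let $s$ be the value of that vector. By induction, a good half costs

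$$c(x-s-\alpha)^2+c(x-s-\beta)^2-\tfrac c2(\alpha-\beta)^2=2c\big(x-s-W(v-u)-\theta u\big)^2. \tag{4}$$

A half can fail to be good only if $j\ge2$. In that case $|\alpha-\beta|\le6RW\le W_{j-1}/8$. If a subcall is not regular, the half costs at least

$$cW_{j-1}^2\left(\tfrac1{16}-\tfrac1{128}\right).$$

If the subcalls are regular with different digit vectors, their two squares have centers at least $\frac78W_{j-1}$ apart, by (3). The half then costs at least

$$\tfrac c2W_{j-1}^2\left(\tfrac{49}{64}-\tfrac1{64}\right).$$

Both bounds exceed $cW^2/4=4^jW^2/16$. In particular every half has nonnegative cost, and the lemma holds whenever some half is not good.

Suppose both halves are good. Append the digit of each link to the digit vector of its half. If the resulting vectors differ, the centers of the two squares (4) are at least $W-|\theta|R\ge\frac{11}{12}W$ apart, by (2) and (3). The run then costs at least $c(\frac{11}{12}W)^2\ge cW^2/4$. If the vectors agree, the run is regular. Both links have the same $v$ and the same digit, hence the same $u=r$. Adding the two equal expressions (4) proves the formula. ∎

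The *label* of a probe is the set $J$ of levels $j$ at which it lies in one of the two middle subcalls. Every subset of $\{1,\dots,k\}$ is the label of some probe. In a regular run of the decoder,

$$r=\sum_{j\in J}b_j\quad\text{at every probe with label }J. \tag{5}$$

A regular run exists for every integer vector $b\ge0$ with $\sum_jb_j\le R$.

The decoder can be written as a program with $O(4^kR)$ instructions and no shifts. Each probe becomes a check, the first with $A=\{0\}$. Since $2uv=u^2+v^2-(v-u)^2$, the cost (1) equals

$$\gamma(v-u)^2+\eta u^2+\eta'v^2,\qquad \gamma=2\cdot4^{j-1}W_j(W_j-\theta)\ge0,$$

for integers $\eta,\eta'$. Every link lies between two probes, and we add the last two terms to their checks. The link itself becomes $R$ upward steps with costs $\gamma,3\gamma,\dots,(2R-1)\gamma$, and $R$ downward steps with the same costs. The cheapest way to change $r$ by $b$ then costs exactly $\gamma b^2$.

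### 4.4. Encoding a clique

Take a Multicolored Clique instance with vertices $1,\dots,n$, where $n\ge2$. Suppose it has $kp$ nonempty classes $V_{j,\mu}$, with $1\le j\le k$ and $1\le\mu\le p$. Give vertex $a$ the *code*

$$a+Ma^2+M^2a^3+M^3a^4,\qquad M=4n^4+1 .$$

A sum of at most four codes determines the first four power sums of the vertices involved. By Newton's identities it determines the vertices.

Let $q=n^{O(1)}$ be an integer greater than $k$ times the largest code. Let $J\subseteq\{1,\dots,k\}$ and $J'\subseteq\{1,\dots,p\}$ have one or two elements each. Define $A_{J,J'}$ as the set of code sums of cliques that consist of one vertex from each $V_{j,\mu}$ with $(j,\mu)\in J\times J'$. If one of these sets is empty, the answer is no, so we assume that none is.

The *outer decoder* has $k$ levels, register bound $\bar R=q^p-1$ and weights $(48\bar R)^{k-j}$. Write its register in base $q$, with $p$ places. At probes whose label $J$ has one or two elements, impose the following *tests*: for each $J'$ as above, the entries in the places $J'$ must add up to a member of $A_{J,J'}$.

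**Lemma 7.** *The outer decoder has a run of cost at most zero that passes all tests, for some real $x$, if and only if the graph has a multicolored clique. In that case $x$ can be a nonnegative integer with $O(kp\log n)$ bits.*

*Proof.* Given a clique, let $b_j$ have the code of its vertex in $V_{j,\mu}$ in place $\mu$. There are no carries when the $b_j$ are added. By (5) and Lemma 6, the regular run with digits $b$ passes all tests and costs zero at $x=s(b)$.

Conversely, a run of cost at most zero is regular by Lemma 6. The tests with $|J|=|J'|=1$ show that place $\mu$ of $b_j$ holds the code of a vertex in $V_{j,\mu}$. Again there are no carries. The remaining tests therefore show that the chosen vertices in each $J\times J'$ form a clique. Any two classes lie in a common set $J\times J'$. ∎

For $p=1$, a test only restricts the set $A$ of a check. The outer decoder is then already a program, with $N=4^kn^{O(1)}$, $R=n^{O(1)}$ and no shifts. By Lemma 5 it gives an instance with

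$$m=2,\qquad T\le4^kn^{O(1)},\qquad\Delta=96R^3=n^{O(1)}. \tag{6}$$

### 4.5. More breakpoints

For larger $p$, the range $\bar R$ is too large to simulate value by value. We store the outer register inside the real variable, and read it with a second decoder.

**Lemma 8.** *There is a program with $2p$ shift sizes, $N\le4^k16^pn^{O(1)}$, $R=2pq$ and $\log\Gamma=O(kp\log n)$ that accepts if and only if the graph has a multicolored clique. It satisfies the hypothesis of Lemma 5.*

*Proof.* Write $\xi$ for the real variable of the outer decoder and $\rho$ for its register. The variable of the program is

$$x=\xi+\sum_{i=1}^{2p}e_iU_i,\qquad U_i=20F(100R)^{2p-i}.$$

Here $\xi=x_0$, $e_i$ is the net number of shifts of size $U_i$ made so far, and $F$ is chosen below. The vector $e$ consists of two *banks* of $p$ entries. One bank is *current* and holds the places of $\rho$.

*Links.* An outer link becomes $q$ upward and $q$ downward shifts for each index of the other bank, which then becomes current. At the next outer probe, the two banks hold the old and the new register value.

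*Probes.* For an outer probe with parameter $\theta$, write $\theta\rho=\sum_i\theta_ie_i$. Thus $\theta_i$ is $\theta$ times a power of $q$ in the current bank, and zero in the other. Replace the probe by an *inner decoder* with $2p$ levels, register bound $R$ and weights $U_i+\theta_i$. By Lemma 6, a regular inner run with digits $e$ costs $16^p(\xi-\theta\rho)^2$.

By (5), the inner probes with labels of size one or two see single digits and sums of two digits. We use one probe for each such label to do the following.

1. Require all digits to lie in $\{0,\dots,q-1\}$. For the first outer probe, require them to be zero.
2. Impose the tests of the outer probe on the current bank.
3. If the outer probe follows a link, charge $16^p$ times the cost of that link.

The third item is possible because the link cost (1) is an integer multiple of the square of an integer linear form in $e$, and $2e_ie_{i'}=(e_i+e_{i'})^2-e_i^2-e_{i'}^2$. It only adds multiples of $r^2$ to some coefficients $\beta_r$. Call these terms *surcharges*.

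Choose an integer $F\ge1$ that bounds $|\theta|q^p$ for every outer probe, and also bounds the total absolute surcharge in any run. Neither quantity depends on the $U_i$, and $\log F=O(kp\log n)$ suffices. Since $|\theta_i|\le F\le U_i/20$, consecutive inner weights have ratio at least $48R$, and the last is at least $19F$.

Every outer run that passes the tests can be reproduced at $16^p$ times its cost. So, by Lemma 7, a clique gives an accepting run whose $x_0$ is a nonnegative integer with $O(kp\log n)$ bits.

Conversely, consider an accepting run. We may assume that it uses the cheapest steps for each inner link. Before surcharges, every inner run has nonnegative cost, and an irregular one costs at least $(19F)^2>F$. So all inner runs are regular, and each costs at most $F$ before surcharges. If one of them has digits $\hat e$, it follows that

$$\Big|x-\sum_i\hat e_iU_i\Big|\le\sqrt F+F\le2F .$$

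The first inner run has $\hat e=e=0$, which gives $|\xi|\le2F$. For each later one, $\sum_i(e_i-\hat e_i)U_i$ is a multiple of $20F$ with absolute value at most $4F$, so it is zero. By induction, $e$ had entries in $\{0,\dots,q-1\}$ at the previous outer probe. Hence $|e_i-\hat e_i|<2q<100R$, and therefore $e=\hat e$.

The run thus describes an outer run that passes all tests and costs at most zero. Lemma 7 gives a clique. The size bounds hold because there are $4^k$ outer probes, each replaced by $O(16^pR)$ instructions, and at most $4^k$ outer links, each replaced by $2pq$ shifts. ∎

### 4.6. Proof of Theorem 2

All the constructions above take time polynomial in $4^k16^pn$.

(a) By (6), a polynomial algorithm for $m=2$ would solve Multicolored Clique with $k$ classes in time $2^{O(k)}n^{O(1)}$. This gives FPT = W[1].

(b) First apply (6) with $k=K$ and $n=K^2$. Then $\log T=O(K)$ and $\log\Delta=O(\log K)$. Running time $T^{\delta\log\Delta}\mathrm{poly}(L)$ would solve $K\times K$ Clique in time $2^{O(\delta K\log K)+O(K)}$. For small $\delta$ this contradicts the hypothesis.

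Now fix $m\ge2$. Put $p=\max\{1,\lfloor m/2\rfloor-1\}$, so that $m\le5p$. For large $K$ let

$$k=\Big\lceil\sqrt{(K\log K)/p}\,\Big\rceil .$$

Split the $K$ classes into $kp$ nonempty groups of at most $\lceil K/(kp)\rceil$ classes. Form a new graph whose classes consist of the multicolored cliques of the individual groups. Two new vertices are adjacent if their union is a clique. The answer is unchanged, and it is no if a new class is empty. The new graph has $n\le kp\cdot K\cdot2^k\le4^k$ vertices for large $K$.

Use (6) if $m\le3$. Otherwise use Lemmas 8 and 5, which need $2p+2\le m$ breakpoints. Further breakpoints can be added without changing any cost. For large $K$ we have $p\le k$, so $T\le2^{ck}$ and $L=2^{O(k)}$, with $c$ independent of $m$. Also $k^2\le2(K\log K)/p$. Hence

$$T^{\delta m\log T}\mathrm{poly}(L)\le2^{\delta c^2mk^2+O(k)}\le2^{10\delta c^2K\log K+O(k)} .$$

Any $\delta<\varepsilon/(10c^2)$ contradicts the hypothesis, and this bound does not depend on $m$. ∎

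## 5. General convex inventory costs

With arbitrary convex functions, each binary digit of a production quantity can be read in three periods. Let $w_i=8^{k-i}$, and let $Z_i$ be the set of subset sums of $w_1,\dots,w_i$, with $Z_0=\{0\}$. Put $\tau(x,s)=2xs-s^2=x^2-(x-s)^2$ and define

$$E_i(x)=\max_{s\in Z_i}\tau(x,s),\qquad G_i(x)=2w_i^2+\max_{s\in Z_{i-1}}\tau(x,s-w_i).$$

Both functions are maxima of affine functions, so they are convex. Evaluating them means finding a nearest point of $Z_i$ or $Z_{i-1}$, which can be done digit by digit in polynomial time.

**Lemma 9.** *The function $\Psi(x)=x^2+\sum_{i=1}^k2^{k-i}\min\{E_{i-1}(x),G_i(x)\}$ is nonnegative, and it vanishes on $Z_k$.*

*Proof.* We claim that

$$\min\{E_{i-1},G_i\}\ge2E_{i-1}-E_i,\qquad\text{with equality on }Z_k. \tag{7}$$

Since $Z_{i-1}\subseteq Z_i$, we have $E_i\ge E_{i-1}$. Applying the identity

$$\tau(x,s-w_i)+2w_i^2+\tau(x,s+w_i)=2\tau(x,s) \tag{8}$$

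to a point $s$ that attains $E_{i-1}(x)$ gives $G_i+E_i\ge2E_{i-1}$. This proves the inequality.

Now let $x\in Z_k$. Write $x=s+bw_i+x'$ with $s\in Z_{i-1}$, $b\in\{0,1\}$ and $0\le x'<w_i/7$. The nearest points to $x$ in $Z_{i-1}$ and $Z_i$ are $s$ and $s+bw_i$. If $b=0$, then $E_i(x)=E_{i-1}(x)$ and equality holds. If $b=1$, then $s$ is also the nearest point of $Z_{i-1}$ to $x+w_i$, because the distance is less than $3w_i$. So $s$ attains $G_i(x)$, and (8) gives equality.

Multiply (7) by $2^{k-i}$ and sum over $i$. The sum telescopes and $E_0=0$. Therefore $\Psi(x)\ge x^2-E_k(x)=\operatorname{dist}(x,Z_k)^2$, with equality on $Z_k$. ∎

*Proof of Theorem 3.* Let $Y\subseteq Z_k$, $U=8^k$ and $B=4U$. We build a switching problem with $a_0=B$ and

$$f_0(y)=y^2-\mathbf 1_Y(y)+M\operatorname{dist}(y,[0,U]).$$

On the integers, $y^2$ has second difference 2 and $-\mathbf 1_Y$ has second difference at least $-2$. So $f_0$ extends by linear interpolation to a convex function.

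Let $F=2^{O(k)}$ bound all the functions $2^{k-i}|E_{i-1}|$ and $2^{k-i}|G_i|$ on $[0,5U]$. For each $i=1,\dots,k$, use the following three stages, all with $c_t=0$.

| $a_t$ | $o_t$ | $f_t(y)$ |
|---|---|---|
| $B$ | $0$ | $\max\{2^{k-i}E_{i-1}(y),\ F\cdot(y-2U)\}$ |
| $2B$ | $B$ | $\max\{2^{k-i}G_i(y),\ F\cdot(y-2U)\}$ |
| $B$ | $B$ | $M\operatorname{dist}(y,[0,U])-F\cdot(y+2U)$ |

Positions are integers, and the terms without $M$ are bounded by $2^{O(k)}$ at all reachable positions. Hence a suitable $M=2^{O(k)}$, independent of $Y$, forces every optimal solution to lie in $[0,U]$ initially and after each triple.

Starting from $x\in[0,U]$, only the choices $(0,1,0)$ and $(1,0,1)$ end in this interval. The first visits $x,\ x+B,\ x$ and costs $2^{k-i}E_{i-1}(x)$. The second visits $x+B,\ x,\ x$ and costs $2^{k-i}G_i(x)$. The switching problem therefore minimizes $\Psi(x)-\mathbf 1_Y(x)$ over the integers in $[0,U]$. By Lemma 9 its value is $0$ if $Y$ is empty. Otherwise its value is $-1$, attained exactly at the points of $Y$.

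Lemma 4 gives an instance with $T=3k+2$ and breakpoints $B$ and $2B$, in which only $H_1$ depends on $Y$.

For NP-hardness, let $Y$ consist of the numbers $\sum_ib_iw_i$ for which $b$ satisfies a given Boolean formula in $k$ variables. All inventory costs then have circuits of polynomial size, and the optimal value reveals whether the formula is satisfiable.

For the oracle bound, let $Y$ be a single unknown point of $Z_k$. An optimal plan reveals this point as $I_1$. Each evaluation tests at most one of the $2^k$ candidates, so $2^k-1=\Omega(2^{T/3})$ evaluations are needed in the worst case. ∎

## 6. Concluding remarks

The benefit of having few production breakpoints depends on the inventory costs. For fixed $m\ge2$, concave costs give a polynomial problem. Convex piecewise quadratic costs give a quasi-polynomial one, whose exponent is $\Theta(m\log T)$ under the $K\times K$ Clique hypothesis. General convex costs given by circuits, with integer quantities, give an NP-hard one.

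Two questions remain. The instances in Theorem 2 have time-varying coefficients $h_j$, and we do not know the complexity when a single quadratic inventory cost applies to all periods. They also have $\Delta$ growing with $T$, so they do not exclude a running time $f(\Delta)\,\mathrm{poly}(L)$ for a rapidly growing function $f$.
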